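\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[1]{\|#1\|_{\mathrm P}}

\title{Optimal Estimation of Density Matrices\\ by Collective Pauli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax theory for quantum state tomography with Pauli measurements assumes that the copies of the state are measured one at a time. We remove this assumption. Pauli observables of all $n$ copies of an $m\times m$ density matrix may be measured sequentially and adaptively, with arbitrary Clifford gates and unlimited quantum memory. We prove that, up to powers of $\log(mn)$, this gains nothing over measuring each copy in a random stabilizer basis. The minimax rate is $m^{3/2}/\sqrt n$ for the nuclear norm and, if $n\le\exp(m^c)$, also for the squared Bures distance and the Kullback--Leibler divergence. Unrestricted measurements attain $m/\sqrt n$ and $m^2/n$, respectively. If $k$ non-Clifford $T$ gates are allowed, the nuclear norm error is still at least $\sqrt{m^3/(n+km)}\wedge1$, up to logarithmic factors. We also obtain rank-dependent rates in all Schatten norms for low rank states mixed with white noise. The main tool is a theorem showing that random erasure breaks every stabilizer state into a mixture of products of small pieces.
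\end{abstract}

\section{Introduction}

{\it This paper is about the statistical limits of Pauli measurements applied jointly and adaptively to many copies of a quantum state. It shows that the advantage of joint measurements in tomography has to be paid for with non-Clifford operations, and it quantifies the price.}

Consider a system of $b$ qubits and put $m=2^b$. Its state belongs to the set $\mathcal S_m$ of {\it density matrices}, that is, of positive semi-definite $m\times m$ matrices with trace one. Those of rank at most $r$ form the set $\mathcal S_{r,m}$. We also use the class of low rank states mixed with white noise,
$$
\mathcal D_{r,m}:=\Bigl\{(1-\lambda)\frac Im+\lambda\sigma:\ \lambda\in[0,1],\ \sigma\in\mathcal S_{r,m}\Bigr\},\qquad \mathcal D_{m,m}=\mathcal S_m.
$$
{\it Quantum state tomography} is the problem of estimating $\rho\in\mathcal S_m$ from measurements on $n$ copies of it.

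Koltchinskii and Xia \cite{KX} studied the design in which one random Pauli observable is measured on each copy (see also \cite{FGLE}). They showed that, up to logarithmic factors, the minimax rate over $\mathcal S_{r,m}$ is $rm/\sqrt n$ for the nuclear norm. They found the same slow rate for the squared Bures distance and for the Kullback--Leibler divergence.

A Pauli measurement, however, need not destroy a copy, and it need not be confined to one copy. Adaptive sequences of Pauli measurements and Clifford gates on all $nb$ qubits are called {\it stabilizer operations}. They are the inexpensive operations of most fault-tolerant architectures, in which any further gate, such as $T=\mathrm{diag}(1,e^{i\pi/4})$, consumes a magic state \cite{BK}. They already suffice for exponential advantages of joint measurements over single-copy ones, for instance in testing purity \cite{CCHL}. Joint measurements help in tomography too. Over $\mathcal S_m$, they improve the nuclear norm rate from $m^{3/2}/\sqrt n$ to $m/\sqrt n$, and they give the fast rate $m^2/n$, up to logarithmic factors, for the other two losses \cite{OW,HHJWY,FO}. We prove that stabilizer operations achieve neither improvement.

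\subsection{Assumptions}

Index the tensor products of $b$ Pauli matrices as $P_v$, $v\in V:=\mathbb F_2^{2b}$. These matrices are Hermitian and unitary, $P_0=I$, the product $P_uP_v$ is a multiple of $P_{u+v}$, and $P_uP_v=(-1)^{[u,v]}P_vP_u$ for a nondegenerate alternating form $[\cdot,\cdot]$. The copies are labeled by $[n]=\{1,\dots,n\}$ and are called {\it sites}. For $c,c'\in V^n$, set $P_c:=\bigotimes_iP_{c_i}$ and $[c,c']:=\sum_i[c_i,c_i']$. The {\it symplectic rank} of a subspace $L\subset V^n$ is the rank of the restriction of this form to $L$. A subspace of symplectic rank zero is called {\it isotropic}.

\begin{assump}[Measurement of nullity at most $k$]\label{model}
The data is the outcome $X$ of a measurement $M=\{M_x\}$. Here $M$ is a finite family of nonzero positive semi-definite operators on $(\mathbb C^m)^{\otimes n}$ with sum $I$, and $\PP_\rho\{X=x\}=\tr(M_x\rho^{\otimes n})$. Each $M_x$ is a linear combination of the operators $P_c$, $c\in L_x$, where $L_x\subset V^n$ is a subspace of symplectic rank at most $2k$.
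\end{assump}

The class of such measurements is denoted by $\mathcal M_{n,k}$. The parameter $k$ is a version for measurements of the stabilizer nullity of \cite{BCHK}.

\begin{lemma}\label{protocol}
Consider a finite protocol on $\rho^{\otimes n}$ built from ancillas in the state $|0\rangle$, Clifford gates, measurements of Pauli observables on any qubits, and $T$ gates. Each step may depend on earlier outcomes and on random coins. If every run uses at most $k$ gates $T$, then the record of the protocol satisfies Assumption \ref{model}.
\end{lemma}

\begin{proof}
Fix a record and compute its operator backwards in time, starting from a multiple of $I$. Keep track of a subspace $L$ containing the labels of all Pauli operators in the expansion. A Clifford gate acts on $L$ by a linear map that preserves the form. Multiplication on both sides by $(I\pm P_v)/2$ replaces $L$ by $(L\cap v^\perp)+\langle v\rangle$, which does not increase the symplectic rank. Removing an ancilla keeps only the terms that act on it as $I$ or $Z$ and deletes this factor, so it does not increase the symplectic rank either. A $T$ gate adds one generator to $L$, namely the label of $Z$ on its qubit, and increases the symplectic rank by at most $2$.
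\end{proof}

Thus $\mathcal M_{n,0}$ contains all stabilizer protocols, with no restriction on memory, depth or adaptivity.

\subsection{Preliminaries and Notations}

Schatten norms are denoted by $\|\cdot\|_q$, $1\le q\le\infty$. The letters $C,C_1,c_0,c_1,\dots$, and $c$ in exponents, stand for positive absolute constants. Throughout, $m$ exceeds a large absolute constant and
$$
\Lambda:=\log(mn),
$$
so that constant factors can be absorbed into powers of $\Lambda$. An operator on some of the sites is extended by the identity to the others. For $A\subset[n]$, $V^A$ is the space of vectors in $V^n$ that vanish outside $A$, and $c_A\in V^A$ is the restriction of $c$ to $A$.

An isotropic subspace of $V^A$ has at most $m^{|A|}$ elements. If $L$ is a maximal isotropic subspace, the operators $P_c$, $c\in L$, have a common eigenbasis. It is called a {\it stabilizer basis}, and its unit vectors are {\it stabilizer vectors}. Such a vector $\chi$ satisfies $P_c\chi=\pm\chi$ for $c\in L$ and $\langle\chi,P_c\chi\rangle=0$ for $c\notin L$. Up to phase, there are at most $2^{3N^2}$ stabilizer vectors of $N$ qubits \cite{AG}.

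For an $m\times m$ matrix $B$, let
$$
\pn B:=\max_{v\in V}|\tr(P_vB)|.
$$
The coefficients of $B$ in the basis $\{P_v\}$ have modulus at most $\pn B/m$, and $\pn{P_vB}=\pn B$.

\begin{lemma}\label{paulinorm}
Let $\chi$ be a stabilizer vector, let $B_i$ be a matrix on site $i$ for each $i\in U$, and let $O$ be an operator on the remaining sites. Then
$$
\Bigl|\Bigl\langle\chi,\Bigl(O\otimes\bigotimes_{i\in U}B_i\Bigr)\chi\Bigr\rangle\Bigr|\le\|O\|_\infty\prod_{i\in U}\pn{B_i}.
$$
\end{lemma}

\begin{proof}
Write $\bigotimes_{i\in U}B_i=\sum_{c\in V^U}y_cP_c$. Let $L$ be the subspace associated with $\chi$, let $N:=L\cap V^U$, and let $N^\perp$ be the orthogonal complement of $N$ in $V^U$ with respect to the form. Then $|N||N^\perp|=m^{2|U|}$. A term with $c\notin N^\perp$ contributes zero, because $O\otimes P_c$ anticommutes with some $P_e$, $e\in N$. The vectors $P_c\chi$ and $P_{c'}\chi$ are orthogonal unless $c+c'\in N$. Hence
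$$
\Bigl\|\sum_{c\in N^\perp}y_cP_c\chi\Bigr\|^2\le|N^\perp||N|\max_c|y_c|^2=\prod_{i\in U}\pn{B_i}^2,
$$
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

The following parameters are fixed for the whole paper:
\begin{equation}\label{param}
\begin{gathered}
w:=\lceil\log_2(8n)\rceil,\qquad \Gamma:=(2b+1)\log_2(32nw),\qquad \kappa:=\frac1{32\Gamma w^4},\\
\kappa_0:=\frac\kappa{128},\qquad \gamma:=\frac1{100\,bw\Gamma},\qquad \gamma_0:=\kappa_0\gamma.
\end{gathered}
\end{equation}
All of them lie between $\Lambda^{-C}$ and $\Lambda^C$.

\subsection{Estimation Methods}\label{methods}

The lower bounds will be matched by a standard single-copy procedure \cite{GKKT}. The space $V$ is a union of $m+1$ maximal isotropic subspaces, any two of which meet only at zero \cite{BBRV}. Measure each copy in one of the corresponding stabilizer bases, chosen uniformly and independently. This measurement belongs to $\mathcal M_{n,0}$. If $\chi_1,\dots,\chi_n$ are the observed basis vectors, set
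$$
\bar Z:=\frac1n\sum_{j=1}^nZ_j,\qquad Z_j:=(m+1)\chi_j\chi_j^*-I,\qquad \tau_*:=C\sqrt{\frac{m\log m}n},
$$
with a large enough constant $C$, and define
\begin{equation}\label{estimators}
\hat\rho_r\in\mathop{\rm arg\,min}_{\sigma\in\mathcal D_{r,m}}\|\sigma-\bar Z\|_\infty,\qquad
\tilde\rho:=\frac{\bar Z+2\tau_*I}{1+2m\tau_*}.
\end{equation}
If the last matrix is not positive definite, take $\tilde\rho:=I/m$ instead.

\subsection{Distances between Density Matrices}

Besides Schatten norms, we use the Bures (Hellinger) metric $H$ and the Kullback--Leibler divergence:
$$
H^2(\rho,\sigma):=2-2\tr\sqrt{\rho^{1/2}\sigma\rho^{1/2}},\qquad K(\rho\|\sigma):=\tr\bigl(\rho(\log\rho-\log\sigma)\bigr).
$$
They satisfy (see \cite[Section 1.4]{KX})
\begin{equation}\label{compare}
\tfrac14\|\rho-\sigma\|_1^2\le H^2(\rho,\sigma)\le K(\rho\|\sigma).
\end{equation}

\subsection{Concentration Inequalities}\label{conc}

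Let $Q$ be a uniformly distributed projector of rank $j$ in $\mathbb C^l$, and let $Y$ be Hermitian with $\|Y\|_\infty\le1$. Then $\tr(YQ)-\E\tr(YQ)$ is subgaussian with variance parameter $Cj/l$. This follows from concentration on the unitary group \cite[Theorem 5.17]{Meckes}, since $\tr(YQ)$ is a $2\sqrt j$-Lipschitz function of the unitary matrix that rotates a fixed projector to $Q$.

We also need an inequality for random sets. Let $\mu_p$ be the law of a subset of $[n]$ that contains each site independently with probability $p$. A family $\mathcal G$ of subsets is {\it decreasing} if it contains all subsets of its members. Put
$$
\dist(R,\mathcal G):=\min\{|D|:R\setminus D\in\mathcal G\}.
$$
The next lemma is a variant of the inequalities of Talagrand \cite{Tal} and is proved by his induction method.

\begin{lemma}\label{sprinkle}
Let $\mathcal G$ be nonempty and decreasing, let $0<p<1$ and $u\ge1$. Let $R$ be a random set such that, for every $i$, the conditional probability of $i\in R$ given $R\setminus\{i\}$ is at most $p/u$. Then
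$$
\E\,u^{\dist(R,\mathcal G)}\le\frac1{\mu_p(\mathcal G)}.
$$
\end{lemma}

\begin{proof}
By revealing the sites one at a time, we can couple $R$ with a superset of law $\mu_{p/u}$. The distance increases with $R$, so we may assume that $R\sim\mu_{p/u}$.

Use induction on $n$, the case $n=0$ being trivial. Let $\mathcal G_0$ and $\mathcal G_1$ consist of the sets $S\subset[n-1]$ with $S\in\mathcal G$ and with $S\cup\{n\}\in\mathcal G$, respectively. Their $\mu_p$-measures are $g>0$ and $tg$ for some $t\in[0,1]$. Let $R':=R\setminus\{n\}$. If $n\notin R$, the distance equals $\dist(R',\mathcal G_0)$. Otherwise it is at most $\min\{1+\dist(R',\mathcal G_0),\dist(R',\mathcal G_1)\}$. Since $\min(u,1/t)-1\le u(1-t)$,
$$
\E\,u^{\dist(R,\mathcal G)}\le\frac1g\Bigl[1-\frac pu+\frac pu\min\Bigl(u,\frac1t\Bigr)\Bigr]\le\frac{1+p(1-t)}g\le\frac1{g(1-p(1-t))}=\frac1{\mu_p(\mathcal G)}.
$$
\end{proof}

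Section \ref{lower} states the minimax lower bounds and derives them from one information inequality. Section \ref{erasure} proves this inequality, together with the decomposition and positivity theorems on which it rests. Section \ref{upper} gives the matching upper bounds.

\section{Minimax Lower Bounds}\label{lower}

Earlier lower bounds that exceed the unrestricted rate limit the number of copies measured together. For single-copy measurements, nuclear norm error $\eps$ requires of order $m^3/\eps^2$ copies. This was proved in \cite{HHJWY} for nonadaptive measurements, in \cite{LN} for adaptive measurements drawn from a set of bounded size, such as the Clifford bases, and in \cite{CHLLS} in general. If $t\le m^2$ copies are measured at a time, the answer becomes $m^3/(\eps^2\sqrt t)$ \cite{CLL,KLMR,NZ}, and \cite{NZ} also gives the dependence on the rank. Once $t\ge m^2$, these bounds reduce to the unrestricted one. The slow rate for the Bures distance is known for nonadaptive single-copy measurements, and adaptivity removes it when arbitrary bases are allowed \cite{CHLLS}. The number of $T$ gates needed to make one fixed circuit informationally complete was studied in \cite{LM}.

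To our knowledge, no lower bound beyond the unrestricted one was available for $\mathcal M_{n,0}$. In the statements below, the infimum is over the measurement $M$ and over all estimators $\hat\rho=\hat\rho(X)\in\mathcal S_m$.

\begin{theorem}\label{schatten}
There are constants $c,C>0$ such that, for all $n\ge1$, $1\le r\le m$ and $q\in[1,\infty]$,
$$
\inf_{M\in\mathcal M_{n,0},\,\hat\rho}\ \sup_{\rho\in\mathcal D_{r,m}}\PP_\rho\biggl\{\|\hat\rho-\rho\|_q\ge\frac{r^{1/q}}{\Lambda^C}\biggl(\sqrt{\frac mn}\bigwedge\frac1{\sqrt{rm}}\biggr)\biggr\}\ge1-4e^{-crm}.
$$
In particular, the nuclear norm error over $\mathcal S_m$ is at least $\Lambda^{-C}(m^{3/2}/\sqrt n\wedge1)$.
\end{theorem}

\begin{proof}
We need three auxiliary statements, which will also serve for the next two theorems.

Call a pair $(B_0,B)$ of traceless Hermitian matrices {\it $\eta$-flat} if, for every $a\le w$ and every stabilizer vector $\chi$ of $a$ sites, the polynomial
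\begin{equation}\label{flat}
g(s):=\bigl\langle\chi,(I+B_0+sB)^{\otimes a}\chi\bigr\rangle=\sum_{t\ge0}g_ts^t
\end{equation}
satisfies $|g_t|\le\eta^t$ for all $t\ge1$. This condition involves only $O(\log n)$ copies. The following proposition, proved in Section \ref{infosec}, converts it into a bound for all $n$ copies.

\begin{proposition}\label{info}
Let $(B_0,B)$ be $\eta$-flat with $\eta\le1/20$, and suppose that
$$
\rho_j:=m^{-1}\bigl(I+\kappa_0(B_0+jB)\bigr),\qquad j=0,1,
$$
are density matrices. Assume one of the following:
\begin{enumerate}
\item[\rm(I)] $k=0$ and $\pn{B_0}+2\pn B\le\gamma_0/2$;
\item[\rm(II)] $B_0=0$ and $\|B\|_\infty\le1/4$.
\end{enumerate}
Then, for every $M\in\mathcal M_{n,k}$ and every set $\mathcal E$ of outcomes,
$$
\PP_{\rho_1}(\mathcal E)\le2e^{\Xi}\,\PP_{\rho_0}(\mathcal E)^{1/4},\qquad \Xi:=Cn\eta^2+4kw\|B\|_\infty^2.
$$
\end{proposition}

Flat pairs are constructed at random. Let $\Pi$ be a projector of rank $d$ in $\mathbb C^m$, and let $1\le r\le c_0d$, where $c_0\le1/2$ is a small constant. Let $\psi_1,\dots,\psi_r$ be independent uniformly distributed unit vectors in the range of $\Pi$. For $\tau>0$, put
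\begin{equation}\label{prior}
\Sigma:=\sum_{j=1}^r\psi_j\psi_j^*,\qquad \Delta:=\Sigma-\frac rd\Pi,\qquad B:=\frac{m\tau}{\kappa_0}\Delta.
\end{equation}

\begin{lemma}\label{random}
Fix a traceless Hermitian matrix $B_0$ with $\pn{B_0}\le\gamma_0$. With probability at least $1/2$, all of the following hold:
\begin{enumerate}
\item[\rm(a)] $\Sigma$ has rank $r$ and its nonzero eigenvalues lie in $[1/2,2]$;
\item[\rm(b)] $\pn\Delta\le C\sqrt{br/d}$;
\item[\rm(c)] $(B_0,B)$ is $\eta$-flat with $\eta:=\Lambda^{C_1}m\tau\sqrt r/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each property fails with probability at most $1/10$.

Realize the vectors $\psi_j$ as the normalized columns of a standard complex Gaussian $d\times r$ matrix $Y$. For small $c_0$, the usual net argument gives $\|Y^*Y/d-I\|_\infty\le1/5$ with probability at least $9/10$ (see \cite[Theorem 4.6.1]{Ver}). This also bounds the column norms, so the Gram matrix of the $\psi_j$ has spectrum in $[2/3,3/2]$. This proves (a).

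By Section \ref{conc} and independence, each $\tr(P_v\Delta)$ is centered and subgaussian with variance parameter $Cr/d$. A union bound over $v\in V$ gives (b).

For (c), we first show that, for all $s\ge1$,
\begin{equation}\label{moment}
\|\E\Delta^{\otimes s}\|_\infty\le\bigl(2s^2\sqrt r/d\bigr)^s.
\end{equation}
For $j\le s$, the operator $\E(\psi_1\psi_1^*)^{\otimes j}$ is the projector onto the symmetric subspace divided by $\binom{d+j-1}j$, so its norm is at most $(s/d)^j$. Therefore $\|\E(\psi_1\psi_1^*-\Pi/d)^{\otimes j}\|_\infty\le(2s/d)^j$. Expand $\Delta^{\otimes s}$ as a sum over maps $[s]\to[r]$. A map that takes some value exactly once contributes zero to the expectation. There are at most $s^sr^{s/2}$ other maps, and each contributes an operator of norm at most $(2s/d)^s$. This proves (\ref{moment}).

Fix $a\le w$, a stabilizer vector $\chi$ of $a$ sites, and a set $T\subset[a]$ of size $t\ge1$. Then
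$$
\xi:=\bigl\langle\chi,\bigl(\Delta^{\otimes T}\otimes(I+B_0)^{\otimes[a]\setminus T}\bigr)\chi\bigr\rangle=\tr(\Omega\Delta^{\otimes t})
$$
for a nonrandom Hermitian operator $\Omega$. Expanding the factors $I+B_0$ and using Lemma \ref{paulinorm} and duality, we get $\|\Omega\|_1\le(1+\gamma_0)^w\le2$. For the even integer $u:=8b^2w^2$, bound (\ref{moment}) gives
$$
\E\xi^u=\tr\bigl(\Omega^{\otimes u}\,\E\Delta^{\otimes tu}\bigr)\le2^u\bigl(2w^2u^2\sqrt r/d\bigr)^{tu}.
$$
Hence $|\xi|\le(8w^2u^2\sqrt r/d)^t$ with probability at least $1-2^{-u}$. The number of triples $(a,\chi,T)$ is at most $w2^w2^{3b^2w^2}\le2^u/10$. Finally, the coefficient $g_t$ in (\ref{flat}) is $(m\tau/\kappa_0)^t$ times a sum of at most $w^t$ such variables $\xi$. This proves (c).
\end{proof}

Call $\Sigma$ {\it typical} if (a)--(c) hold. Put $\rho_0:=(I+\kappa_0B_0)/m$ and $\rho_\Sigma:=\rho_0+\tau\Delta$. The matrix $\rho_\Sigma$ plays the role of $\rho_1$ in Proposition \ref{info}.

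\begin{lemma}\label{reduction}
There is a constant $c_1>0$ with the following property. Let $M\in\mathcal M_{n,k}$, and suppose that Proposition \ref{info} applies with $\Xi\le rd/8$ for every typical $\Sigma$. Let $\mathcal E_\Sigma$ be sets of outcomes, depending measurably on $\Sigma$, such that $\mathcal E_\Sigma\cap\mathcal E_{\Sigma'}=\emptyset$ whenever $\|\Sigma-\Sigma'\|_q>c_1r^{1/q}$. Then $\PP_{\rho_\Sigma}(\mathcal E_\Sigma)\le4e^{-rd/8}$ for some typical $\Sigma$.
\end{lemma}

\begin{proof}
As in \cite{KX}, we use Pajor's bound \cite[Proposition 8]{Pajor}. For an absolute constant $c_2>0$, all $r\le d/2$ and all $\eps>0$, there are at least $(c_2/\eps)^{r(d-r)}$ real projectors of rank $r$ in dimension $d$ whose mutual Schatten $q$-distances exceed $\eps r^{1/q}$. Take $\eps:=c_2e^{-2}$ and $c_1:=\eps/8$. The balls of radius $4c_1r^{1/q}$ around these projectors are disjoint. By unitary invariance, every ball of this radius in the complex Grassmann manifold therefore has uniform measure at most $e^{-rd}$.

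The projector $Q$ onto the range of $\Sigma$ is uniformly distributed. If $\Sigma$ and $\Sigma'$ are typical, then
$$
(I-Q')Q=(I-Q')(\Sigma-\Sigma')\Sigma^+,
$$
where the pseudoinverse $\Sigma^+$ has norm at most $2$. The same identity holds with the roles exchanged. Since $Q-Q'=(I-Q')Q-Q'(I-Q)$, we get $\|Q-Q'\|_q\le4\|\Sigma-\Sigma'\|_q$.

Consequently, for each outcome $x$, the probability that $\Sigma$ is typical and $x\in\mathcal E_\Sigma$ is at most $e^{-rd}$. By Proposition \ref{info} and Jensen's inequality,
$$
\E_\Sigma\bigl[\mathbf 1_{\rm typ}\,\PP_{\rho_\Sigma}(\mathcal E_\Sigma)\bigr]\le2e^{rd/8}\Bigl(\E_\Sigma\bigl[\mathbf 1_{\rm typ}\,\PP_{\rho_0}(\mathcal E_\Sigma)\bigr]\Bigr)^{1/4}\le2e^{-rd/8}.
$$
It remains to recall that $\Sigma$ is typical with probability at least $1/2$.
\end{proof}

We can now prove Theorem \ref{schatten}. Replacing $r$ by $r\wedge\lfloor c_0m\rfloor$ affects only the constants, so assume that $r\le c_0m$. Take $\Pi=I$, $d=m$, $B_0=0$ and
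$$
\tau:=\Lambda^{-C_2}\bigl(\sqrt{m/n}\wedge(rm)^{-1/2}\bigr).
$$
Then $\rho_\Sigma=(1-r\tau)I/m+\tau\Sigma\in\mathcal D_{r,m}$. For typical $\Sigma$,
$$
\pn B\le C\kappa_0^{-1}\tau\sqrt{brm},\qquad \eta=\Lambda^{C_1}\tau\sqrt r,\qquad n\eta^2\le\Lambda^{2C_1-2C_2}rm.
$$
If $C_2$ is large enough, then condition (I) holds, $\eta\le1/20$ and $\Xi\le rm/8$. Lemma \ref{reduction}, applied to $\mathcal E_\Sigma:=\{\|\hat\rho-\rho_\Sigma\|_q<c_1\tau r^{1/q}/2\}$, completes the proof.
\end{proof}

Combining Theorem \ref{schatten} with (\ref{compare}) gives a bound of order only $m^3/n$ for $H^2$. Adaptive single-copy measurements in arbitrary bases attain that rate up to logarithmic factors \cite{CHLLS}. The next result shows that stabilizer operations cannot escape the slow rate $n^{-1/2}$.

\begin{theorem}\label{bures}
There is a constant $C>0$ such that, whenever $m\ge\Lambda^C$,
$$
\inf_{M\in\mathcal M_{n,0},\,\hat\rho}\ \sup_{\rho\in\mathcal S_m}\PP_\rho\biggl\{H^2(\hat\rho,\rho)\ge\frac1{\Lambda^C}\biggl(\frac{m^{3/2}}{\sqrt n}\bigwedge1\biggr)\biggr\}\ge1-4e^{-m^2/\Lambda^C}.
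$$
The same bound holds with $K(\rho\|\hat\rho)$ in place of $H^2(\hat\rho,\rho)$.
\end{theorem}

\begin{proof}
We use the block construction of \cite{KX}, in which the unknown part of the state has small trace. Here this block is placed in a subspace that Pauli observables can hardly detect.

Let $d:=\lfloor m\Lambda^{-C_2}\rfloor\le m/2$ and $r:=\lfloor c_0d\rfloor$, with $C_2$ chosen below. The assumption $m\ge\Lambda^C$ ensures that $r\ge1$. By Section \ref{conc} and a union bound, there is a projector $\Pi$ of rank $d$ such that $|\tr(P_v\Pi)|\le C_3\sqrt{bd/m}$ for all $v\ne0$. Set
$$
\tau:=\Lambda^{-C_4}\Bigl(\sqrt{\frac mn}\wedge\frac1m\Bigr),\qquad
\rho_0:=(1-r\tau)\frac{I-\Pi}{m-d}+r\tau\frac\Pi d,\qquad B_0:=\frac{m\rho_0-I}{\kappa_0}.
$$
We have $m\rho_0=\alpha I+\beta\Pi$ with $|\beta|\le2$. Thus $\pn{B_0}\le2C_3\kappa_0^{-1}\sqrt{bd/m}\le\gamma_0/4$ if $C_2$ is large enough. Construction (\ref{prior}) yields the density matrices
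$$
\rho_\Sigma=(1-r\tau)\frac{I-\Pi}{m-d}+\tau\Sigma.
$$
For typical $\Sigma$,
$$
\pn B\le C_5\kappa_0^{-1}m\tau\sqrt b,\qquad \eta\le\Lambda^{C_1-C_4},\qquad n\eta^2\le\Lambda^{2C_1-2C_4}(m/d)^3rd.
$$
If $C_4$ is large enough, then condition (I) holds, $\eta\le1/20$ and $\Xi\le rd/8$.

The block structure and (\ref{compare}) give
$$
H^2(\rho_\Sigma,\rho_{\Sigma'})=r\tau\,H^2\Bigl(\frac\Sigma r,\frac{\Sigma'}r\Bigr)\ge\frac\tau{4r}\|\Sigma-\Sigma'\|_1^2.
$$
By the triangle inequality for $H$, the sets $\mathcal E_\Sigma:=\{H^2(\hat\rho,\rho_\Sigma)<c_1^2r\tau/16\}$ satisfy the assumption of Lemma \ref{reduction} with $q=1$. Both $r$ and $d$ are within a power of $\Lambda$ of $m$, so that lemma gives the bound for $H^2$. The bound for $K$ follows from (\ref{compare}).
\end{proof}

The last lower bound describes the effect of non-Clifford operations.

\begin{theorem}\label{tradeoff}
There are constants $c,C>0$ such that, for all $n\ge1$ and $k\ge0$,
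$$
\inf_{M\in\mathcal M_{n,k},\,\hat\rho}\ \sup_{\rho\in\mathcal S_m}\PP_\rho\biggl\{\|\hat\rho-\rho\|_1\ge\frac1{\Lambda^C}\biggl(\sqrt{\frac{m^3}{n+km}}\bigwedge1\biggr)\biggr\}\ge1-4e^{-cm^2}.
$$
\end{theorem}

\begin{proof}
Take $\Pi=I$, $d=m$, $r=\lfloor c_0m\rfloor$, $B_0=0$ and
$$
\tau:=\Lambda^{-C_2}\Bigl(\sqrt{\frac m{n+km}}\wedge\frac1m\Bigr).
$$
For typical $\Sigma$, we have $\|B\|_\infty\le2m\tau/\kappa_0$ and $\eta\le\Lambda^{C_1}\tau\sqrt m$. Hence $\Xi\le\Lambda^{C_3}\tau^2m(n+km)$, where $C_3$ does not depend on $C_2$. If $C_2$ is large enough, then condition (II) holds, $\eta\le1/20$ and $\Xi\le rm/8$. Apply Lemma \ref{reduction} to $\mathcal E_\Sigma:=\{\|\hat\rho-\rho_\Sigma\|_1<c_1r\tau/2\}$.
\end{proof}

\begin{remark}
Suppose that a protocol with $k$ gates $T$ has nuclear norm error below $\eps<\Lambda^{-C}$ with probability at least $1/2$ for every state. Theorem \ref{tradeoff} gives
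$$
n+km\ge\Lambda^{-2C}\,\frac{m^3}{\eps^2}.
$$
Thus, up to logarithmic factors, the protocol uses either as many copies as single-copy tomography or at least $m^2/\eps^2$ gates $T$. In particular, a protocol with the optimal number $n\asymp m^2/\eps^2$ of copies needs one $T$ gate per copy, up to logarithmic factors, provided that $m$ exceeds a suitable power of $\Lambda$.
\end{remark}

\begin{remark}
The other two theorems also tolerate many $T$ gates. A protocol with $k$ such gates can be run as a stabilizer protocol on $\rho^{\otimes n}\otimes\omega$, where $\omega$ is a fixed state of $k$ qubits \cite{BK}. Since $\omega\preceq I$, replacing $\omega$ by the maximally mixed state lowers the probability of any event by a factor of at most $2^k$. The error bounds of Theorems \ref{schatten} and \ref{bures} therefore still hold with probability at least $1/2$ if $k\le crm/2$ and $k\le m^2/(2\Lambda^C)$, respectively.
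\end{remark}

\begin{remark}
Several questions remain open. The powers of $\Lambda$ are large, and because of them the theorems say nothing about an accuracy $\eps$ that is a fixed constant. Theorem \ref{bures} covers $n\le\exp(m^c)$, but not the limit $n\to\infty$ with $m$ fixed. Theorem \ref{schatten} is shown to be sharp only for $n\ge rm^2$.

We also do not determine the rate for the class $\mathcal S_{r,m}$ without white noise when $r\ll m$. For $r\ge\Lambda^C$, restricting to states on $\lfloor\log_2r\rfloor$ qubits gives the lower bound $\Lambda^{-C}(r^{3/2}/\sqrt n\wedge1)$ for $\|\cdot\|_1$, $H^2$ and $K$. So the slow rate persists in this class, but the optimal dependence on $m$ is not established.
\end{remark}

\section{Random Erasure: Decomposition and Information Inequalities}\label{erasure}

This section proves Proposition \ref{info}. The starting point is the identity
\begin{equation}\label{erase}
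\bigotimes_{i=1}^n(I+\kappa_0B_i)=\E_{R\sim\mu_{\kappa_0}}\bigotimes_{i\in R}(I+B_i).
\end{equation}
It represents a weak signal on all sites as a stronger signal on a sparse random set, with the other sites erased. Comparison with erasure is a familiar device in classical information theory \cite{PW}.

We show that erasure leaves only small entangled pieces of each operator $M_x$ (Section \ref{decsec}). For Theorem \ref{bures}, the amplified matrices $I+B_i$ are not positive semi-definite, so we must also show that they behave like states (Section \ref{possec}). These two facts make the likelihood almost log-convex along flat directions, which yields the proposition (Section \ref{infosec}).

\subsection{Decomposition into Small Blocks}\label{decsec}

Fix a subspace $L\subset V^n$ of symplectic rank at most $2k$. For $A,S\subset[n]$, put
$$
G_A(S):=\{c_A:\ c\in L\cap V^{A\cup S}\}\subset V^A.
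$$
This subspace increases with $S$, depends only on $S\setminus A$, and is contained in $L+V^S$. Call $S$ {\it regular} if:
\begin{enumerate}
\item[(R1)] $S$ has a partition into blocks of size at most $w$ such that $G_J(S)$ is isotropic for all but at most $4k$ of the blocks $J$;
\item[(R2)] in the case $k=0$, for every nonempty $A\subset[n]$ there is $D\subset S\setminus A$ such that $|D|\le\Gamma|A|$ and $G_A(S\setminus D)$ is isotropic.
\end{enumerate}
The family $\mathcal R$ of regular sets is decreasing: for a subset of $S$, intersect the blocks and the sets $D$ with it.

To interpret (R1), let $\phi$ be a density matrix on $n$ sites in the span of $\{P_c:c\in L\}$. Its marginal $\phi_S$ lies in the span of $\{P_c:c\in L\cap V^S\}$. For each block $J$ with isotropic $G_J(S)$, there is a stabilizer basis on $J$ in which all the factors $P_{c_J}$ are diagonal. Hence
\begin{equation}\label{mixture}
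\phi_S=\sum_zp_z\ \omega_z\otimes\bigotimes_J\chi_{J,z}\chi_{J,z}^*.
\end{equation}
Here $(p_z)$ is a probability vector, $J$ runs over these blocks, the $\chi_{J,z}$ are stabilizer vectors, and $\omega_z$ is a state on the at most $4kw$ remaining sites.

\begin{theorem}\label{structure}
For every subspace $L\subset V^n$ of symplectic rank at most $2k$, we have $\mu_\kappa(\mathcal R)\ge1/2$.
\end{theorem}

For noisy circuits, conclusions of this type follow from percolation on the graph of the circuit \cite{Aha}. Here no graph is given. We replace locality by the no-cloning argument for erasure channels \cite{BDS}: if $L$ is isotropic, operators on $A$ that can be completed to elements of $L$ on two disjoint sets must commute. The following lemma makes this argument applicable. It is in the spirit of the spread lemma of \cite{ALWZ}, but its proof is different.

\begin{lemma}\label{gibbs}
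Let $G$ be an increasing map from subsets of $[n]$ to subspaces of a space of dimension $h$, and let $0<p\le1/2$. Then the decreasing family
$$
\mathcal G:=\bigl\{S:\ \mu_p\{W:G(S)\subset G(W)\}\ge1-p\bigr\}
$$
satisfies $\mu_p(\mathcal G)\ge\frac12\bigl(\frac p{4n}\bigr)^h$.
\end{lemma}

\begin{proof}
Let $z:=p/(4n)$ and consider the probability measure $\nu(S):=Z^{-1}\mu_p(S)z^{\dim G(S)}$. Its normalizing constant satisfies $Z\ge z^h$.

Draw $S_0\sim\nu$ and independent uniform variables $u_1,\dots,u_n$ in $[0,1]$. Obtain $S_i$ from $S_{i-1}$ by resampling site $i$. Namely, include $i$ if and only if $u_i\le p_i$, where $p_i$ is its conditional probability under $\nu$ given $S_{i-1}\setminus\{i\}$. Every $S_i$ has law $\nu$. If adding $i$ to $S_{i-1}\setminus\{i\}$ raises $\dim G$ by $j$, then
$$
p_i=\frac{pz^j}{pz^j+1-p}\le p.
$$
Thus $S_n\subset W:=\{i:u_i\le p\}$. The set $W$ has law $\mu_p$ and is independent of $S_0$.

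Step $i$ can change $G$ only if $j\ge1$, and then $p_i\le z$. Given the other sites, the old and the new state of site $i$ are both Bernoulli variables with parameter $p_i$. So step $i$ changes $G$ with probability at most $2z$. It follows that
$$
\PP\{G(S_0)\not\subset G(W)\}\le2nz=p/2.
$$
By Markov's inequality, $\nu(\mathcal G)\ge1/2$. Therefore $\mu_p(\mathcal G)\ge Z\nu(\mathcal G)\ge z^h/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Let $p:=1/(8w)$ and $\theta:=1/(2\Gamma w^3)$, so that $\kappa=\theta p/2$. Generate $R\sim\mu_\kappa$ in two stages: draw $R_1\sim\mu_{p/2}$, and then keep each of its sites with probability $\theta$. For nonempty $A$, let $\mathcal G_A$ be the family of Lemma \ref{gibbs} for the map $G_A$, with $h=2b|A|$. We will also use an auxiliary pair $(W,W')$ of disjoint random sets, each with law $\mu_p$.

{\it Step 1: separating sets.} Lemma \ref{gibbs}, Lemma \ref{sprinkle} with $u=2$ and Markov's inequality give
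$$
\PP\{\dist(R_1,\mathcal G_A)>\Gamma|A|\}\le2(32nw)^{2b|A|}2^{-\Gamma|A|}=2(32nw)^{-|A|}.
$$
The sum over nonempty $A$ is at most $2(e^{1/32}-1)<1/8$. Thus, with probability at least $7/8$, we can choose for every nonempty $A$ a set
$$
D(A)\subset R_1\setminus A\quad\text{with}\quad|D(A)|\le\Gamma|A|\quad\text{and}\quad R_1\setminus D(A)\in\mathcal G_A.
$$
Fix such an $R_1$ and these sets.

Suppose that $k=0$ and $S\in\mathcal G_A$. Since $2p<1$, some realization of $(W,W')$ satisfies $G_A(S)\subset G_A(W)\cap G_A(W')$. Any $v,v'\in G_A(S)$ are then the restrictions to $A$ of some $c\in L\cap V^{A\cup W}$ and $c'\in L\cap V^{A\cup W'}$. Hence $[v,v']=[c,c']=0$. This proves (R2) for every $R\subset R_1$, with $D=D(A)\cap R$.

{\it Step 2: closures are small.} For $T\subset R_1$ and $j\in T$, define subsets of $T$ by
$$
A_j^0(T):=\{j\},\qquad A_j^{t+1}(T):=\bigl(D(A_j^t(T))\cap T\bigr)\cup\bigcup_{i\in A_j^t(T)}A_i^t(T).
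$$
They increase with $t$ to limits $A_j(T)$. Since $D(A)$ is disjoint from $A$, the set $D(A_j(T))$ does not meet $T$. Therefore
\begin{equation}\label{closure}
T\in\mathcal G_{A_j(T)},\qquad\text{and}\qquad A_i(T)\subset A_j(T)\ \text{ for all }i\in A_j(T).
\end{equation}
Put
$$
\partial T:=\bigcup_{j\in T}\bigcup_{t\ge0}D(A_j^t(T))\setminus T.
$$
For each $j$, the sequence $A_j^t(T)$ takes at most $|T|$ values, so $|\partial T|\le\Gamma|T|^3$. If $T\subset R$ and $\partial T\cap R=\emptyset$, then induction on $t$ shows that $A_j^t(R)=A_j^t(T)$ for all $j\in T$. In this case $A_j(R)\subset T$.

It follows that, if $|A_j(R)|>w$ for some $j\in R$, then $R$ contains distinct sites $i_0=j,i_1,\dots,i_w$ with $i_t\in\partial\{i_0,\dots,i_{t-1}\}$ for $1\le t\le w$. There are at most $n(\Gamma w^3)^w$ such sequences in $R_1$, and each survives the second stage with probability $\theta^{w+1}$. So, with conditional probability at least $1-n2^{-w}\ge7/8$, all the sets $A_j:=A_j(R)$ have size at most $w$. It remains to verify (R1) for such an $R$.

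{\it Step 3: the partition.} Put $i,j\in R$ in the same block if $A_i=A_j$. The block $J$ of $j$ is contained in $A_j$, so $|J|\le w$. By (\ref{closure}), $A_j$ is the disjoint union of $J$ and of blocks of sites $i$ with $A_i\subsetneq A_j$. By induction on $|A_j|$, the indicator of $J$ is a sum modulo $2$ of indicators of some of the sets $A_i$, $i\in A_j$. Consequently,
$$
G_J(R)\subset\sum_{i\in A_j}G_{A_i}(R).
$$
Since $R\in\mathcal G_{A_i}$, each of these at most $w$ summands is contained in $G_{A_i}(W)\subset L+V^W$ with probability at least $1-p$. The same holds for $W'$. Call $J$ {\it clean} if
$$
G_J(R)\subset(L+V^W)\cap(L+V^{W'})\qquad\text{and}\qquad J\cap(W\cup W')=\emptyset.
$$
Each block is clean with probability at least $1-4wp=1/2$.

Let $N$ be the number of blocks for which $G_J(R)$ is not isotropic. Fix $(W,W')$ so that at least $N/2$ of them are clean. For each of these choose $v(J),v'(J)\in G_J(R)$ with $[v(J),v'(J)]=1$, and then choose
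$$
c(J)\in L\cap\bigl(v(J)+V^W\bigr),\qquad c'(J)\in L\cap\bigl(v'(J)+V^{W'}\bigr).
$$
The clean blocks, $W$ and $W'$ are pairwise disjoint. Hence $\bigl([c(J_1),c'(J_2)]\bigr)_{J_1,J_2}$ is an identity matrix. Its size cannot exceed the symplectic rank of $L$, so $N\le4k$. Altogether, $R$ is regular with probability at least $3/4$.
\end{proof}

\subsection{Positivity of Tensor Products on Stabilizer States}\label{possec}

\begin{theorem}\label{positivity}
Let $B_1,\dots,B_n$ be Hermitian matrices with $\pn{B_i}\le\gamma_0$. Then, for every stabilizer vector $\varphi$ of $n$ sites,
$$
\Bigl\langle\varphi,\bigotimes_{i=1}^n(I+B_i)\,\varphi\Bigr\rangle>0.
$$
\end{theorem}

The factors may have negative eigenvalues. For example, $B=-2(\psi\psi^*-I/m)$ satisfies $\pn B\le C\sqrt{b/m}$ for most unit vectors $\psi$, so it is covered for all $n\le\exp(m^c)$. In odd dimensions, positivity on all stabilizer states can be certified by the discrete Wigner function \cite{VFGE}, but this tool is not available for qubits. A class of qubit states closed under tensor products and stabilizer operations was recently used to prove the existence of bound magic \cite{KEK}. Our proof does not use that construction.

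\begin{proof}
Let $\phi:=\varphi\varphi^*$, let $L$ be the subspace associated with $\varphi$, and let $\mathcal R$ be the family of regular sets for $L$ and $k=0$. Put $B_i':=B_i/\kappa_0$, so that $\pn{B_i'}\le\gamma$. Define
$$
O_S:=\bigotimes_{i\in S}(I+B_i'),\qquad \ell(S):=\tr(\phi\,O_S),\qquad \zeta:=5w\gamma.
$$
By (\ref{erase}), we have to show that $\E_{R\sim\mu_{\kappa_0}}\ell(R)>0$.

{\it Step 1: regular sets.} Let $S\in\mathcal R$ and use (\ref{mixture}), in which $\omega_z$ is now absent. For a block $J$, a stabilizer vector $\chi$ on $J$ and a Pauli operator $P$ on $J$, Lemma \ref{paulinorm} gives
\begin{equation}\label{block}
|\langle\chi,PO_J\chi\rangle-\langle\chi,P\chi\rangle|\le(1+\gamma)^w-1\le2w\gamma.
\end{equation}
In particular, $\langle\chi,O_J\chi\rangle\in[1-2w\gamma,1+2w\gamma]$. This remains true if one of the $B_i'$ is replaced by zero. Hence
\begin{equation}\label{lip}
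\ell(S)>0,\qquad|\log\ell(S)-\log\ell(S\setminus\{i\})|\le\zeta\quad(i\in S).
\end{equation}

Next, if $A\cap S=\emptyset$ and $v\in V^A$, then
\begin{equation}\label{insert}
|\tr(\phi\,P_vO_S)|\le\ell(S)\,\mathbf 1\{v\in G_A(S)\}.
\end{equation}
Indeed, the expansion of $O_S$ in Pauli operators shows that the trace vanishes for $v\notin G_A(S)$. Otherwise, take $c\in L\cap V^{A\cup S}$ with $c_A=v$. Since $\phi P_c=\pm\phi$, the trace equals $\pm\tr(\phi_SP_{c_S}O_S)$. By (\ref{mixture}), it suffices to check that $|\langle\chi,PO_J\chi\rangle|\le\langle\chi,O_J\chi\rangle$. This is an equality if $P\chi=\pm\chi$. In the other case $\langle\chi,P\chi\rangle=0$, and the inequality follows from (\ref{block}).

{\it Step 2: sites outside a regular set.} We claim that, for $S\in\mathcal R$ and $A\cap S=\emptyset$,
\begin{equation}\label{claim}
a(A,S):=\Bigl|\tr\Bigl(\phi\ \bigotimes_{i\in A}B_i'\otimes O_S\Bigr)\Bigr|\le(8\gamma)^{|A|}\ell(S).
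\end{equation}
We use induction on $|S|$, for all $A$ simultaneously. The case $A=\emptyset$ is trivial. Otherwise take $D$ from (R2) and expand the factors of $O_S$ on $D$. Together with (\ref{lip}), this gives
$$
a(A,S)\le\sum_{E\subset D}a(A\cup E,S\setminus D),\qquad \ell(S\setminus D)\le e^{\zeta|D|}\ell(S)\le e^{|A|/(20b)}\ell(S).
$$

The restriction map from $G_{A\cup E}(S\setminus D)$ to $V^E$ has kernel $G_A(S\setminus D)$, which is isotropic. So $|G_{A\cup E}(S\setminus D)|\le m^{|A|+2|E|}$. Expanding the matrices $B_i'$, $i\in A\cup E$, in Pauli operators and using (\ref{insert}), we get
$$
a(A\cup E,S\setminus D)\le\gamma^{|A|+|E|}m^{|E|}\,\ell(S\setminus D).
$$
If $|E|\le|A|/b$, then $m^{|E|}\le2^{|A|}$. These sets $E$ contribute at most
$$
(2\gamma)^{|A|}(1+\gamma)^{\Gamma|A|}e^{|A|/20}\ell(S)\le\tfrac12(8\gamma)^{|A|}\ell(S).
$$

A set $E$ of size $j>|A|/b$ exists only if $D\ne\emptyset$, and then the induction hypothesis applies to $S\setminus D$. Since $|D|\le b\Gamma j$, there are at most $(eb\Gamma)^j$ sets of this size. Also $e^{|A|/(20b)}\le e^{j/20}$. These sets contribute at most
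$$
(8\gamma)^{|A|}\ell(S)\sum_{j\ge1}\bigl(8e^{21/20}b\Gamma\gamma\bigr)^j\le\tfrac12(8\gamma)^{|A|}\ell(S),
$$
because $b\Gamma\gamma\le1/100$. This proves (\ref{claim}).

{\it Step 3: averaging.} For an arbitrary $R\subset[n]$, let
$$
f(R):=\max_{S\in\mathcal R}\ell(S)e^{-\zeta|R\triangle S|},\qquad \delta(R):=\dist(R,\mathcal R).
$$
Changing one site changes $\log f$ by at most $\zeta$. Any two regular sets are joined by a shortest path through their intersection, and this path stays in $\mathcal R$. So (\ref{lip}) implies that $f=\ell$ on $\mathcal R$.

For a general $R$, choose a regular $S\subset R$ with $|R\setminus S|=\delta(R)$. Expanding the factors on $R\setminus S$ and using (\ref{claim}), we obtain
$$
|\ell(R)|\le(1+8\gamma)^{\delta(R)}\ell(S)\le\bigl((1+8\gamma)e^\zeta\bigr)^{\delta(R)}f(R)\le2^{\delta(R)}f(R).
$$
Let $\nu$ be the probability measure proportional to $f\mu_{\kappa_0}$. Under $\nu$, each site has conditional inclusion probability at most $e^\zeta\kappa_0\le\kappa/16$. Lemma \ref{sprinkle} and Theorem \ref{structure} give $\E_\nu16^\delta\le2$. Since $1+2^j\le(16^j-1)/5$ for $j\ge1$,
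$$
\frac{\E_{\mu_{\kappa_0}}\ell}{\E_{\mu_{\kappa_0}}f}\ge1-\E_\nu\bigl[(1+2^\delta)\mathbf 1\{\delta\ge1\}\bigr]\ge1-\frac{\E_\nu16^\delta-1}5\ge\frac45.
$$
\end{proof}

\subsection{Proof of the Information Inequality}\label{infosec}

\begin{proof}[Proof of Proposition \ref{info}]
Put $F_j:=I+B_0+jB$ for $j=0,1,2$. Fix an outcome $x$. Let $\phi:=M_x/\tr M_x$, let $\mathcal R$ be the family of regular sets for $L_x$, and define
$$
\ell_j(S):=\tr\bigl(\phi\,F_j^{\otimes S}\bigr),\qquad \delta(S):=\dist(S,\mathcal R).
$$
We first note that, for all $S$, all $i\notin S$ and $j=0,1,2$,
\begin{equation}\label{ratio}
\ell_j(S)>0,\qquad \tfrac12\ell_j(S)\le\ell_j(S\cup\{i\})\le\tfrac32\ell_j(S).
\end{equation}
In case (II), this holds because $\frac12I\preceq F_j\preceq\frac32I$. In case (I), $\phi$ is diagonal in a stabilizer basis, so it is a mixture of stabilizer states. Apply Theorem \ref{positivity} with the matrix $F_j-I$ on the sites of $S$, the matrix $\pm2(F_j-I)$ on site $i$, and zero elsewhere. This gives
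$$
\ell_j(S)\pm2\bigl(\ell_j(S\cup\{i\})-\ell_j(S)\bigr)>0,
$$
which implies (\ref{ratio}).

Now let $S$ be regular and consider one term of the mixture (\ref{mixture}). Each vector $\chi_{J,z}$ contributes to $\ell_j(S)$ a factor $g(j)$, where $g$ is a polynomial of the form (\ref{flat}). By Lemma \ref{paulinorm}, $g_0\ge2-(1+\gamma_0)^w\ge1/2$. By flatness, $g$ is positive on $[0,2]$, and on this interval $\log g(s)=\log g_0+sg_1/g_0+O(\eta^2)$. Hence
$$
g(1)\le e^{C\eta^2}\sqrt{g(0)g(2)}.
$$

The factor $\omega_z$ occurs only in case (II), where $F_0=I$. It acts on $a\le4kw$ sites. Since $\|B\|_\infty\le1/4$, we have $F_1^2\preceq(1+2\|B\|_\infty^2)F_2$. Therefore
$$
\tr\bigl(\omega_zF_1^{\otimes a}\bigr)\le\sqrt{\tr\bigl(\omega_z(F_1^2)^{\otimes a}\bigr)}\le e^{4kw\|B\|_\infty^2}\sqrt{\tr\bigl(\omega_zF_0^{\otimes a}\bigr)\tr\bigl(\omega_zF_2^{\otimes a}\bigr)}.
$$
Multiply these inequalities over the at most $n$ blocks, and sum over $z$ using the Cauchy--Schwarz inequality. This gives $\ell_1(S)\le e^\Xi\sqrt{\ell_0(S)\ell_2(S)}$.

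An arbitrary set $R$ is obtained from a regular one by adding $\delta(R)$ sites. By (\ref{ratio}),
\begin{equation}\label{logconvex}
\ell_1(R)\le3^{\delta(R)}e^\Xi\sqrt{\ell_0(R)\ell_2(R)}.
\end{equation}
Also by (\ref{ratio}), under the probability measure proportional to $\ell_0\mu_{\kappa_0}$, each site has conditional inclusion probability at most $\frac32\kappa_0\le\kappa/81$. Lemma \ref{sprinkle} and Theorem \ref{structure} give
\begin{equation}\label{defects}
\E_{R\sim\mu_{\kappa_0}}\bigl[81^{\delta(R)}\ell_0(R)\bigr]\le2\,\E_{R\sim\mu_{\kappa_0}}\ell_0(R).
\end{equation}

Finally, let $x$ be random with distribution $m^{-n}\tr M_x$, independently of $R\sim\mu_{\kappa_0}$, and let $\E$ denote the joint expectation. Since $\sum_xM_x=I$ and $\tr F_j=m$, we have $\E\ell_j=1$ for $j=0,1,2$. By (\ref{erase}), $\PP_{\rho_j}(\mathcal E)=\E[\ell_j\mathbf 1_{\mathcal E}]$ for $j=0,1$. Now (\ref{logconvex}), H\"older's inequality and (\ref{defects}) yield
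$$
\PP_{\rho_1}(\mathcal E)\le e^\Xi\,(\E\ell_2)^{1/2}\,\bigl(\E[81^\delta\ell_0]\bigr)^{1/4}\,\bigl(\E[\ell_0\mathbf 1_{\mathcal E}]\bigr)^{1/4}\le2e^\Xi\,\PP_{\rho_0}(\mathcal E)^{1/4}.
$$
\end{proof}

\section{Optimality Properties of Single-Copy Estimators}\label{upper}

It remains to check that the lower bounds are attained. The arguments in this section are standard. See \cite{GKKT}, and see \cite{Zhao} for nuclear norm bounds without logarithms for other Clifford designs.

\begin{theorem}\label{upperthm}
Let $n\ge m\log m$, $1\le r\le m$ and $\rho\in\mathcal D_{r,m}$. With probability at least $1-m^{-2}$, the estimators (\ref{estimators}) satisfy, for all $q\in[1,\infty]$,
$$
\|\hat\rho_r-\rho\|_q\le Cr^{1/q}\sqrt{\frac{m\log m}n},\qquad
H^2(\tilde\rho,\rho)\le K(\rho\|\tilde\rho)\le Cm^{3/2}\sqrt{\frac{\log m}n}.
$$
Moreover, for all $n\ge1$ and $0\le k\le nb$, there are a measurement in $\mathcal M_{n,k}$ and an estimator $\hat\rho$ such that
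$$
\sup_{\rho\in\mathcal S_m}\E_\rho\|\hat\rho-\rho\|_1\le C\sqrt{\frac{bm^3}{n+km}}.
$$
\end{theorem}

\begin{proof}
Every $P_v$ with $v\ne0$ is diagonal in exactly one of the $m+1$ bases and has zero diagonal in the others. Hence $\E\chi_j\chi_j^*=(\rho+I)/(m+1)$. It follows that
$$
\E Z_j=\rho,\qquad \|Z_j\|_\infty\le m,\qquad \E Z_j^2=(m-1)(\rho+I)+I\preceq2mI.
$$
The matrix Bernstein inequality \cite{Tropp} gives
$$
\PP\{\|\bar Z-\rho\|_\infty>t\}\le2m\exp\Bigl(-\frac{nt^2/2}{2m+(m+1)t/3}\Bigr).
$$
So $\|\bar Z-\rho\|_\infty\le\tau_*$ with probability at least $1-m^{-2}$. We work on this event.

First, $\|\hat\rho_r-\rho\|_\infty\le2\tau_*$. The matrix $\hat\rho_r-\rho$ is a multiple of $I$ plus a matrix of rank at most $2r$. Thus all but at most $2r$ of its eigenvalues are equal, and the moduli of the exceptional ones sum to at most $4r\tau_*$. Since the trace is zero, $\|\hat\rho_r-\rho\|_1\le8r\tau_*$. Interpolation gives $\|\hat\rho_r-\rho\|_q\le8r^{1/q}\tau_*$.

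Second, $(1+2m\tau_*)\tilde\rho\succeq\rho+\tau_*I$. By operator monotonicity of the logarithm, $K(\rho\|\tilde\rho)\le\log(1+2m\tau_*)\le2m\tau_*$. The bound on $H^2$ follows from (\ref{compare}).

For the last claim, suppose first that $km\le bn$. Let $\hat\rho$ be the Hilbert--Schmidt projection of $\bar Z$ onto $\mathcal S_m$. Then $\E\|\hat\rho-\rho\|_2^2\le2m^2/n$, so $\E\|\hat\rho-\rho\|_1\le\sqrt{2m^3/n}$, which is sufficient.

Suppose now that $km>bn$. If $k<b$, the claimed bound exceeds $2$ and there is nothing to prove. Otherwise let $t:=\lfloor k/b\rfloor\le n$. Every finite measurement on the first $t$ copies belongs to $\mathcal M_{n,k}$. O'Donnell and Wright \cite{OW} give a measurement on $t$ copies whose output satisfies $\E\|\hat\rho-\rho\|_2^2\le(4m-3)/t$. Rounding its output to a fine finite net gives a finite measurement with $\E\|\hat\rho-\rho\|_1\le3m/\sqrt t$. This completes the proof.
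\end{proof}

\begin{remark}
Up to powers of $\log(mn)$, the minimax rates of stabilizer protocols are therefore as follows. The rate is $r^{1/q}\sqrt{m/n}$ for the Schatten $q$-norm over $\mathcal D_{r,m}$ when $n\ge rm^2$. It is $m^{3/2}/\sqrt n\wedge1$ for the nuclear norm over $\mathcal S_m$, and also for $H^2$ and $K$ when $n\le\exp(m^c)$. (For $n\le m^3$, use the estimator $I/m$, whose losses are at most $2$, $2$ and $\log m$.) Nonadaptive single-copy measurements attain all of these rates.

For $\mathcal M_{n,k}$ with $0\le k\le nb$, the nuclear norm rate is $\sqrt{m^3/(n+km)}\wedge1$. It runs from the single-copy rate at $k=0$ to the unrestricted rate at $k=nb$. The upper bound here concerns nullity. We do not claim that a circuit with only $k$ gates $T$ attains it.
\end{remark}

\end{document}
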